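\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{obs}[thm]{Observation}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\E}{\mathbb{E}}

\title{One Falling Rule List for All Misclassification Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A falling rule list ranks subgroups by risk, so one list should serve every misclassification cost. Lists optimized for different costs, however, can contradict each other. We determine how wide the rules must be to reconcile them. For every distribution with binary labels and every family of base classifiers, there is one deterministic, calibrated falling rule list whose normalized risk exceeds that of the best base classifier by at most $\varepsilon$ at every cost. Its antecedents are conjunctions of $O(\log(1/\varepsilon))$ base classifiers or their negations. On $n$ training examples, width $O(\log n)$ gives no excess risk at all. Both orders are optimal. The list may have many rules, but a prediction needs only $O(\log(1/\varepsilon))$ calls to base classifiers, whereas a multiaccurate predictor can need $\Omega(1/\varepsilon)$. Without negations, and without requiring calibration, width $O(\log^2(1/\varepsilon))$ suffices. If only the original antecedents may be used, a single list is within a factor $4$ of optimal at every cost, and this factor cannot be improved.
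\end{abstract}

\section{INTRODUCTION}

The cost of an error is often unknown when a model is trained. A hospital may be able to follow up few patients in one month and many in the next. A falling rule list (Wang and Rudin, 2015) suits this situation: its probabilities decrease down the list, so each user can stop at whichever rule matches the current cost.

Chen and Rudin (2018) learn falling rule lists by minimizing a misclassification risk in which a false negative has weight $w$. Each point on their ROC curves comes from a different list, trained for a different $w$. Whether a \emph{single} list can deliver the whole curve is a separate question.

\begin{table}[h]
\centering
\caption{A Falling Rule List That Reconciles Two Costs}\label{tab:ex}
\begin{tabular}{llllrr}
 & antecedent & & prob. & $+$ & $-$\\\hline
IF & $a_1$ AND $a_2$ & THEN prob.\ is & 1.00 & 10 & 0\\
ELSE IF & $a_1$ & THEN prob.\ is & 0.33 & 4 & 8\\
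ELSE & & prob.\ is & 0.00 & 0 & 3
\end{tabular}
\end{table}

Table~\ref{tab:ex} shows the difficulty on $25$ examples. The three examples in the last row satisfy $a_2$ only. With antecedents $a_1$ and $a_2$, the best choice at $w=1$ is to treat those who satisfy $a_2$, at weighted error $7$. At $w=3$ it is to treat those who satisfy $a_1$, at weighted error $8$. The last group is thus dropped just when treatment becomes more valuable, and no ranking can do that. One conjunction repairs the conflict: the list in the table has weighted errors $4$ and $8$.

With many costs, the obvious repair consults the optimal classifier for each of them. Our main result is that logarithmically many suffice, for any distribution with binary labels and any family of base classifiers. Conjunctions of $O(\log(1/\varepsilon))$ base classifiers or their negations give excess normalized risk at most $\varepsilon$ at all costs at once. On $n$ examples, width $O(\log n)$ matches or beats the entire ROC convex hull of the family (Theorem~\ref{thm:main}). Neither order can be improved (Theorem~\ref{thm:lower}). We also treat lists without negations, where we obtain width $O(\log^2(1/\varepsilon))$, and lists with no new conjunctions, where the exact price of using one list is a factor of $4$.

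Our work relates to the ROC convex hull of Provost and Fawcett (2001), which switches classifiers as the cost changes. Langford and Zadrozny (2005) turn one classifier per cost into a probability by evaluating all of them. Barreno et al.\ (2007) find the best ROC curve obtainable from all the outputs of given classifiers. Kearns and Schapire (1994) learn lists with decreasing probabilities when the data follow such a list, in which case different costs do not conflict. Babbar et al.\ (2026) extend the falling constraint to trees.

The closest line of work is omniprediction (Gopalan et al., 2022), which asks for one predictor that competes with a class under many losses. The standard constructions pass through multicalibration or calibrated multiaccuracy (Gopalan et al., 2023), although omniprediction does not require these properties (Casacuberta et al., 2026). Nearly optimal sample complexity is known (Okoroafor et al., 2025), including for deterministic predictors (Gibbs and Tibshirani, 2025; Noarov and Roth, 2026). Gibbs and Tibshirani also merge classifiers trained for individual costs. To our knowledge, the existing general bounds on the number of base classifiers consulted per prediction are polynomial in $1/\varepsilon$. We show that the answer for cost-sensitive losses and their mixtures is $\Theta(\log(1/\varepsilon))$. No construction that guarantees multiaccuracy can achieve this (Proposition~\ref{prop:ma}).

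Several of our tools have earlier sources. Replacing two sets by their union and intersection is the uncrossing step of parametric optimization (Topkis, 1978). Our analysis of random pivots follows the pairwise symmetrization used for ranking by Ailon et al.\ (2008) and Ailon and Mohri (2008). Fixing independent random choices on small cells is a known way to derandomize a classifier (see Cotter et al., 2019). The factor $4$ comes from doubling and online bidding (Chrobak et al., 2008; Lin et al., 2010).

\section{PROBLEM FORMULATION}

Fix a distribution on $\X\times\{1,-1\}$, which may be the empirical distribution of a dataset. For a measurable $V\subseteq\X$, let $\mu^\pm(V)=\Pr(x\in V,\ y=\pm1)$ and $\mu=\mu^++\mu^-$. We identify a classifier with the set on which it predicts $1$.

\begin{defn}
Let $\FN(V)=\mu^+(\X\setminus V)$ and $\FP(V)=\mu^-(V)$. The \emph{weighted risk} of $V$ is $L(V,w)=w\FN(V)+\FP(V)$. Its \emph{normalized risk} at the threshold $\tau=1/(1+w)$ is
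\[
R_\tau(V)=\tau L(V,w)=(1-\tau)\FN(V)+\tau\FP(V).
\]
For a predictor $d:\X\to[0,1]$, we put $R_\tau(d)=R_\tau(\{d>\tau\})$.
\end{defn}

\begin{defn}
A \emph{base family} $\HH$ is a family of classifiers containing $\emptyset$ and $\X$. Let $R^*_\tau=\inf_{U\in\HH}R_\tau(U)$. A predictor $d$ is \emph{$\varepsilon$-optimal for all costs} if
\[
R_\tau(d)\le R^*_\tau+\varepsilon\qquad\text{for every }\tau\in(0,1).
\]
\end{defn}

For a finite set $A$ of antecedents, let $\HH_A$ consist of $\X$ and all unions of members of $A$. Thresholding a falling rule list with antecedents in $A$ gives a member of $\HH_A$. With this base family, the benchmark at each cost is therefore at least as strong as the optimal list of Chen and Rudin for that cost.

\begin{defn}
A \emph{falling rule list} is a sequence of antecedents with nonincreasing probabilities, ending in an else clause. Each input is captured by the first rule that it satisfies.
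\begin{itemize}
\item The list has \emph{width} at most $r$ over $\HH$ if every antecedent is a conjunction of at most $r$ conditions ``$x\in U$'' or ``$x\notin U$'', with $U\in\HH$.
\item It is \emph{positive} if it uses no condition ``$x\notin U$''.
\item It is \emph{compatible} if the probability of each rule, including the else clause, equals the positive proportion among the inputs that it captures.
\end{itemize}
A predictor has \emph{depth} at most $r$ if a decision tree computes it with at most $r$ tests ``$x\in U$?'', $U\in\HH$, on each path.
\end{defn}

By the distributive law, a positive list of width $r$ over $\HH_A$ can be rewritten so that each antecedent is a conjunction of at most $r$ members of $A$.

Optimality for all costs also controls other losses. For a finite measure $\nu$ on $(0,1)$, the quantity $\int R_\tau(d)\,d\nu(\tau)$ is the risk of $d$ under a proper loss (Schervish, 1989). Twice the Lebesgue measure gives the Brier score. If $d$ is $\varepsilon$-optimal for all costs, then integration shows that its risk under every such loss exceeds by at most $\varepsilon\,\nu((0,1))$ that of any predictor whose superlevel sets lie in $\HH$. In this sense $d$ is an omnipredictor.

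We will work with the signed measure $c_\tau=\tau\mu-\mu^+$. It satisfies
\begin{equation}\label{eq:c}
R_\tau(V)=R_\tau(\emptyset)+c_\tau(V),\qquad
c_\sigma(V)=c_\tau(V)+(\sigma-\tau)\mu(V),
\end{equation}
and $|c_\tau(V)-c_\tau(V')|\le\mu(V\triangle V')$. Both $R_\tau(V)$ and $R^*_\tau$ are $1$-Lipschitz in $\tau$.

\section{ALGORITHM}

In this section, we outline the construction behind our main theorem, which we call Algorithm TreeFRL. It starts from a finite set $\TT$ of thresholds and one optimal or nearly optimal base classifier for each. It then grows a decision tree in two stages.

The first stage maintains a scale $\delta$. For each threshold, it keeps a competitor that may use a different base classifier on each leaf, provided that this classifier is constant on the leaf except for mass $\delta$. A constant number of further tests per leaf halves $\delta$ without making any competitor worse. On a dataset of size $n$, the competitors are constant on the leaves once $\delta<1/n$, and the tree is complete.

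For a general distribution, the first stage stops when $\delta$ is polynomially small in $\varepsilon$. Leaves of large mass need no more work. On each leaf of small mass, the second stage runs a binary search over the thresholds, as if their classifiers were nested. A suitable random search tree is nearly harmless in expectation. Because these leaves are small, one fixed choice of search trees works for all thresholds.

Finally, the algorithm labels each leaf with its positive proportion and sorts the leaves in decreasing order. This produces a compatible falling rule list.

\section{WIDTH BOUND}

We first quantify the competitors used in the first stage.

\begin{defn}
For a finite base family $\HH$, a set $E\subseteq\X$ and $\delta>0$, let
\[
\phi(E,\delta,\tau)=\min\bigl\{c_\tau(E\cap U):\ U\in\HH,\ \min(\mu(E\cap U),\mu(E\setminus U))\le\delta\bigr\}.
\]
\end{defn}

The next lemma is the main step. Its constant does not depend on the number of thresholds.

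\begin{lem}\label{lem:halve}
Let $\HH$ and $\TT\subset(0,1)$ be finite. For every $E$ and $\delta>0$, there are at most $60$ members of $\HH$ that cut $E$ into cells $E'$ satisfying
\[
\sum_{E'}\phi(E',\delta/2,\tau)\le\phi(E,\delta,\tau)\qquad\text{for all }\tau\in\TT.
\]
\end{lem}

The reason is that the mass of a classifier is the slope of $c_\tau$ in $\tau$. Suppose that two optimal classifiers have similar masses but differ substantially. Then either their union serves all lower thresholds with a similar optimal mass, or their intersection serves all such higher thresholds. The classifiers for the thresholds that remain are close to one another.

For the second stage, take thresholds $\tau_1<\dots<\tau_T$, classifiers $U_1,\dots,U_T$, and a binary search tree on $\{1,\dots,T\}$. At node $i$, an input goes right if it lies in $U_i$ and left otherwise. Let $V_j$ be the set of inputs whose search ends to the right of $j$.

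\begin{lem}\label{lem:bst}
For every $E\subseteq\X$ and $\theta\in(0,1/2]$, there is a distribution over binary search trees of depth $O(\log(T/\theta))$ such that
\[
\E\,c_{\tau_j}(E\cap V_j)\le c_{\tau_j}(E\cap U_j)+\theta\mu(E)\qquad\text{for all }j.
\]
\end{lem}

These two lemmas give our main theorem. All constants hidden by $O(\cdot)$ in this paper are absolute.

\begin{thm}\label{thm:main}
Let $\HH$ be any base family.
\begin{enumerate}
\item[(a)] For every distribution and $\varepsilon\in(0,1/2]$, there is a compatible falling rule list that is $\varepsilon$-optimal for all costs. It has width and depth $O(\log(1/\varepsilon))$, and $(1/\varepsilon)^{O(1)}$ rules.
\item[(b)] For every dataset of $n$ examples, there is a compatible falling rule list that is $0$-optimal for all costs on that dataset. It has width and depth at most $60\lceil\log_2(n+1)\rceil$, and at most $n$ rules. It can be computed in time polynomial in $n$, given the predictions on the data of one optimal base classifier for each fraction $\tau\in(0,1)$ with denominator at most $n$.
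\end{enumerate}
\end{thm}

\section{POSITIVE FALLING RULE LISTS}

Theorem~\ref{thm:main} uses negations. Over $\HH_A$, the condition $x\notin U$ says that every antecedent in a whole set fails, which can take long to check. A positive list justifies each rule by a few original antecedents that the input satisfies. We therefore give a second construction, Algorithm ChainFRL, which uses no negations.

This algorithm keeps one classifier per threshold, and keeps these classifiers nested. In each round, it tests an input against at most one base classifier and may move it up or down the ranking. With exact statistics, no threshold is ever harmed, and a logarithmic number of rounds halves the bound on the excess risk. The details are in the supplementary material. We do not claim that the resulting lists are compatible.

\begin{thm}\label{thm:pos}
Let $\HH$ be any base family and $\varepsilon\in(0,1/2]$.
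\begin{enumerate}
\item[(a)] For every distribution, some positive falling rule list of width and depth $O(\log^2(1/\varepsilon))$ is $\varepsilon$-optimal for all costs. On a dataset of $n\ge2$ examples, width and depth $O(\log^2 n)$ suffice for $0$-optimality.
\item[(b)] Suppose that $\HH$ has VC dimension $v$, under the usual measurability conditions. Such an $\varepsilon$-optimal list can be learned, with probability at least $1-\zeta$, from
\[
O\Bigl(\varepsilon^{-2}\bigl(v+\log^6(1/\varepsilon)\log(1/(\varepsilon\zeta))\bigr)\Bigr)
\]
independent examples and $O(1/\varepsilon)$ weighted empirical risk minimizations over $\HH$.
\end{enumerate}
\end{thm}

At extreme costs the optimal risk is small, and a multiplicative guarantee is more informative.

\begin{defn}
The \emph{price of a single list} of width $r$, denoted by $\rho(r)$, is the infimum of the numbers $\rho$ with the following property. For every distribution and finite $A$, some positive falling rule list $d$ of width at most $r$ over $\HH_A$ satisfies $R_\tau(d)\le\rho R^*_\tau$ for all $\tau\in(0,1)$.
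\end{defn}

Width $1$ corresponds to ordinary falling rule lists with antecedents from $A$.

\begin{thm}\label{thm:price}
We have $\rho(1)=4$. Moreover, there are constants $C_0,C_1>0$ such that for all $r\ge1$,
\[
1+8^{-r}/16\ \le\ \rho(r)\ \le\ 1+C_0e^{-C_1\sqrt r}.
\]
\end{thm}

\section{HARD INSTANCES}

Both parts of Theorem~\ref{thm:main} have the optimal order, for width as well as for depth.

\begin{thm}\label{thm:lower}
For every $r\ge1$, there are a dataset of at most $14\cdot8^r$ examples and a set $A$ of $r+1$ antecedents with the following property. Let $d$ be a falling rule list of width at most $r$ over $\HH_A$, with negations allowed, or any predictor of depth at most $r$. Then $R_\tau(d)\ge R^*_\tau+8^{-r}/16$ for some $\tau\in(0,1)$.
\end{thm}

A predictor $d$ is \emph{$\varepsilon$-multiaccurate} if $|\mu^+(U)-\int_U d(x)\,d\mu(x)|\le\varepsilon$ for all $U\in\HH$. This property can require exponentially more depth than optimality for all costs.

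\begin{prop}\label{prop:ma}
For every $\varepsilon\in(0,1/8]$, there are a distribution and a base family for which every $\varepsilon$-multiaccurate predictor has depth at least $\lfloor1/(8\varepsilon)\rfloor$.
\end{prop}

\section{CONCLUSION}

Classifiers trained separately for different costs can be merged into one compatible falling rule list, with excess normalized risk at most $\varepsilon$ at every cost. When negations are allowed, the width needed in the worst case is $\Theta(\log(1/\varepsilon))$. With the original antecedents alone, the price is a factor of $4$.

These results bound the width of a rule and the work per prediction. They do not make the list short, and they do not preserve a penalty on the number of rules. They also take the optimization for a single cost as given. For positive lists, we have not closed the gap between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$.

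\subsection*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ailon, N., Charikar, M., and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. \emph{Journal of the ACM}, 55(5).
\item Ailon, N. and Mohri, M. (2008). An efficient reduction of ranking to classification. \emph{COLT}.
\item Babbar, V., Boner, Z., Seltzer, M., and Rudin, C. (2026). Falling trees: a model class for interpretable risk prioritization. arXiv:2609.23780.
\item Barreno, M., C\'ardenas, A., and Tygar, J. D. (2007). Optimal ROC curve for a combination of classifiers. \emph{NIPS}.
\item Casacuberta, S., Gopalan, P., Kanade, V., Reingold, O., Stavropoulos, K., and Tankala, P. (2026). Multigroup fairness and omniprediction: separations and equivalences. arXiv:2610.07374.
\item Chen, C. and Rudin, C. (2018). An optimization approach to learning falling rule lists. \emph{AISTATS}. arXiv:1710.02572.
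\item Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008). Incremental medians via online bidding. \emph{Algorithmica}, 50(4).
\item Cotter, A., Gupta, M., and Narasimhan, H. (2019). On making stochastic classifiers deterministic. \emph{NeurIPS}.
\item Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv preprint.
\item Gopalan, P., Hu, L., Kim, M. P., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}.
\item Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. \emph{ITCS}.
\item Kearns, M. J. and Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. \emph{Journal of Computer and System Sciences}, 48(3).
\item Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. \emph{AISTATS}.
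\item Lin, G., Nagarajan, C., Rajaraman, R., and Williamson, D. P. (2010). A general approach for incremental approximation and hierarchical clustering. \emph{SIAM Journal on Computing}, 39(8).
\item Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
\item Okoroafor, P., Kleinberg, R., and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. \emph{FOCS}.
\item Provost, F. and Fawcett, T. (2001). Robust classification for imprecise environments. \emph{Machine Learning}, 42(3).
\item Schervish, M. J. (1989). A general method for comparing probability assessors. \emph{Annals of Statistics}, 17(4).
\item Shalev-Shwartz, S. and Ben-David, S. (2014). \emph{Understanding Machine Learning}. Cambridge University Press.
\item Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2).
\item Wang, F. and Rudin, C. (2015). Falling rule lists. \emph{AISTATS}.
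\end{list}}

\newpage
\section*{Supplementary Material}

\section{Algorithm ChainFRL}\label{sec:chain}

The input consists of a chain $V_a\supseteq V_{a+1}\supseteq\dots\supseteq V_b$, finite signed measures $c_{a+1}\le\dots\le c_{b-1}$, a nonempty set of \emph{targets} $J\subseteq\{a+1,\dots,b-1\}$, and a classifier $U_s$ for each $s\in J$. The end sets $V_a$ and $V_b$ never change. The \emph{level} of $x\in V_a$ is the largest $j$ with $x\in V_j$. The \emph{regret} of a target $s$ is
\[
\Delta_s=c_s(V_s)-c_s(\tilde U_s),\qquad\text{where }\tilde U_s=V_b\cup(U_s\cap V_a).
\]
Define the gains
\[
G^\downarrow_s(u)=c_s\bigl((V_s\setminus V_u)\setminus U_s\bigr)\quad(s\le u\le b),\qquad
G^\uparrow_s(u)=-c_s\bigl((V_u\setminus V_s)\cap U_s\bigr)\quad(a\le u\le s).
\]
Splitting $V_s\triangle\tilde U_s$ into its two parts gives
\begin{equation}\label{eq:regret}
\Delta_s=G^\downarrow_s(b)+G^\uparrow_s(a).
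\end{equation}

There are two moves.
\begin{itemize}
\item A \emph{demotion} on $[s,t)$ sends each input outside $U_s$ with level in $[s,t)$ to level $s-1$. It replaces $V_u$ by $V_t\cup(V_u\cap U_s)$ for $s\le u<t$.
\item A \emph{promotion} on $(t,s]$ sends each input in $U_s$ with level in $[t,s)$ to level $s$. It replaces $V_u$ by $V_u\cup(V_t\cap U_s)$ for $t<u\le s$.
\end{itemize}
A \emph{round} applies moves of one kind simultaneously on disjoint intervals, with the old sets on the right-hand sides. The sets remain nested, and each input is tested at most once. If every $V_u$ was a union of intersections of at most $r$ base classifiers, the same holds afterward with $r+1$.

Let $h=\lceil\log_2(|J|+1)\rceil$. The algorithm runs $K$ phases, with parameters $\gamma=\gamma_0,\gamma_0/2,\dots,\gamma_0/2^{K-1}$. At the start of a phase, it sets $\kappa=\gamma/(8h)$ and makes each target \emph{active}, with counter $k_s=4h$. An active target has weight $\lambda_s=2^{k_s/4}$, and all other indices have weight $0$. We write $\lambda[s,u)$ for the total weight of an interval. The phase repeats the following steps.
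\begin{enumerate}
\item Obtain estimates $\hat G^\downarrow_s,\hat G^\uparrow_s$ of the current gains, with $\hat G^\downarrow_s(s)=\hat G^\uparrow_s(s)=0$. Deactivate each $s$ for which both $\hat G^\downarrow_s(b)\le\gamma/4$ and $\hat G^\uparrow_s(a)\le\gamma/4$. End the phase if no target is active.
\item Suppose that the active targets with $\hat G^\downarrow_s(b)>\gamma/4$ carry at least half of the weight. Take the smallest such $s$ that is not yet covered, and choose $t\in[s,b]$ to maximize
\begin{equation}\label{eq:choose}
\hat G^\downarrow_s(t)-\kappa\log_2\bigl(1+\lambda[s,t)\bigr).
\end{equation}
Schedule a demotion on $[s,t)$, which covers this interval. \emph{Credit} each $u\in[s,t)$ with
\begin{equation}\label{eq:credit}
1+\lambda[s,u)\le\tfrac12\bigl(1+\lambda[s,t)\bigr).
\end{equation}
Repeat until all these targets are covered.
\item Otherwise, the active targets with $\hat G^\uparrow_s(a)>\gamma/4$ carry at least half of the weight. Perform the mirror image of step 2: scan from the right, use $\hat G^\uparrow_s$ and the intervals $(t,s]$, and schedule promotions.
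\item Apply the round. Decrease the counter of each credited active target by $1$, and deactivate it if the counter reaches $0$.
\end{enumerate}

\section{Proofs of Lemma~\ref{lem:halve}, Lemma~\ref{lem:bst}, and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
For each $\tau\in\TT$, choose $U_\tau$ attaining $\phi(E,\delta,\tau)$, and put $W_\tau=E\cap U_\tau$. The admissible classifiers do not depend on $\tau$, so
\begin{equation}\label{eq:opt}
c_\tau(W_\tau)\le c_\tau(W_\sigma)\qquad\text{for all }\sigma,\tau\in\TT.
\end{equation}
Each mass $\mu(W_\tau)$ lies in $[0,\delta]\cup[\mu(E)-\delta,\mu(E)]$. Let $\beta=\delta/6$. We can split $\TT$ into at most $12$ groups so that these masses differ by at most $\beta$ within a group. We fix one group and choose at most five tests for it.

\textbf{Step 1.} Show that a crossed pair settles one end of the group.

Call a pair $\tau<\tau'$ in the group \emph{crossed} if $D=W_{\tau'}\setminus W_\tau$ has $\mu(D)\ge\beta$.

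\textbf{Case 1.} $c_\tau(D)\le0$. Put $S=W_\tau\cup W_{\tau'}$. For every $\sigma$ in the group, (\ref{eq:opt}) gives $c_\tau(S)\le c_\tau(W_\sigma)$, and $\mu(S)\ge\mu(W_\tau)+\beta\ge\mu(W_\sigma)$. If $\sigma\le\tau$, then (\ref{eq:c}) gives
\[
c_\sigma(S)=c_\tau(S)-(\tau-\sigma)\mu(S)\le c_\tau(W_\sigma)-(\tau-\sigma)\mu(W_\sigma)=c_\sigma(W_\sigma).
\]
We say that the pair \emph{settles} all $\sigma\le\tau$ in the group.

\textbf{Case 2.} $c_\tau(D)>0$. Then $c_{\tau'}(D)>0$ as well. Put $S=W_\tau\cap W_{\tau'}=W_{\tau'}\setminus D$. For every $\sigma$ in the group, $c_{\tau'}(S)\le c_{\tau'}(W_\sigma)$ and $\mu(S)\le\mu(W_{\tau'})-\beta\le\mu(W_\sigma)$. If $\sigma\ge\tau'$, then
\[
c_\sigma(S)=c_{\tau'}(S)+(\sigma-\tau')\mu(S)\le c_\sigma(W_\sigma).
\]
The pair settles all $\sigma\ge\tau'$ in the group.

\textbf{Step 2.} Choose the tests.

Take a Case 1 pair with the largest $\tau$, and a Case 2 pair with the smallest $\tau'$, whenever such pairs exist. Test their classifiers. By these extremal choices, the thresholds that the two pairs leave unsettled contain no crossed pair.

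If any thresholds are left, let $\tau_0$ be the smallest, and test $U_{\tau_0}$ too. Every unsettled $\sigma$ has $\mu(W_\sigma\setminus W_{\tau_0})<\beta$. The two masses differ by at most $\beta$, so $\mu(W_{\tau_0}\setminus W_\sigma)<2\beta$. Hence
\begin{equation}\label{eq:close}
\mu(W_\sigma\triangle W_{\tau_0})<3\beta=\delta/2.
\end{equation}

\textbf{Step 3.} Bound the sum over the cells.

Cut $E$ by the tests from all groups. If $\sigma$ is settled, its set $S$ is a union of cells. Using $\X$ on these cells and $\emptyset$ on the others gives
\[
\sum_{E'}\phi(E',\delta/2,\sigma)\le c_\sigma(S)\le c_\sigma(W_\sigma).
\]
If $\sigma$ is unsettled, the classifier $U_{\tau_0}$ of its group is constant on every cell. By (\ref{eq:close}), $U_\sigma$ is admissible at scale $\delta/2$ on every cell. The sum is then at most $\sum_{E'}c_\sigma(E'\cap U_\sigma)=c_\sigma(W_\sigma)$.
\end{proof}

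\begin{proof}[Proof of Lemma~\ref{lem:bst}]
Intersect all sets with $E$. Write $c_j=c_{\tau_j}$ and $e_j=c_j(V_j)-c_j(U_j)$, so that $|e_j|\le\mu(E)$. Given positive weights $\lambda_j$ with sum $\Lambda$, choose the root $i$ with probability $\lambda_i/\Lambda$, and build the two subtrees recursively in the same way.

\textbf{Step 1.} Show that $\E\sum_j\lambda_je_j\le0$.

We use induction on $T$, for all sets $E$ at once. The case $T\le1$ is immediate. Suppose that the root is $i$, so that $V_i=U_i$. For $j>i$, the set $V_j$ is produced by the right subtree on $U_i$. For $j<i$, it is the union of $U_i$ and the set produced by the left subtree on $E\setminus U_i$. The induction hypothesis gives
\[
\E\Bigl[\sum_j\lambda_je_j\Bigm|\text{root }i\Bigr]\le\sum_{j<i}\lambda_jc_j(U_i\setminus U_j)-\sum_{j>i}\lambda_jc_j(U_j\setminus U_i).
\]
Average over $i$, and collect the two terms belonging to each pair:
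\[
\E\sum_j\lambda_je_j\le\frac1\Lambda\sum_{j<i}\lambda_i\lambda_j\,(c_j-c_i)(U_i\setminus U_j)\le0.
\]

\textbf{Step 2.} Bound the depth.

Consider a subtree of total weight $z$. Its root can be chosen by dropping a uniform point $\xi$ on $[0,z]$, divided into intervals of lengths $\lambda_j$. Its two subtrees then weigh at most $\xi$ and $z-\xi$, and $\E[\xi^2+(z-\xi)^2]=2z^2/3$. Thus the squared weights of the subtrees $k$ steps below the root have expected sum at most $(2/3)^k\Lambda^2$. By Markov's inequality,
\begin{equation}\label{eq:depth}
\Pr(\text{depth}>k)\le(2/3)^k\Lambda^2/\min_j\lambda_j^2.
\end{equation}

\textbf{Step 3.} Apply the minimax theorem.

Let $\pi$ be any probability vector. Put $\lambda_j=\pi_j+\theta/(2T)$ and $k=\lceil\log_{3/2}(64T^2/\theta^3)\rceil$. Then $\Lambda\le2$, and the probability in (\ref{eq:depth}) is at most $\theta/4$. Replace any tree of depth greater than $k$ by a balanced tree. This changes $\sum_j\lambda_je_j$ by at most $2\mu(E)$. By Step 1, some tree of depth at most $k$ has $\sum_j\lambda_je_j\le\theta\mu(E)/2$, and hence $\sum_j\pi_je_j\le\theta\mu(E)$.

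This holds for every $\pi$. The minimax theorem for the finite game between indices and search trees of depth at most $k$ gives the required distribution.
\end{proof}

We need two observations before proving the theorem.

\begin{obs}\label{obs:sort}
A tree of depth $r$ yields a compatible falling rule list $d$ of width and depth at most $r$, such that $R_\tau(d)$ is the least risk of any union of leaves, for every $\tau$.
\end{obs}

\begin{proof}
Discard the leaves of mass zero. Sort the others by $\mu^+(E)/\mu(E)$, use these proportions as probabilities, and make the last leaf the else clause. A leaf of positive mass is predicted positive exactly when $c_\tau(E)<0$.
\end{proof}

\begin{obs}\label{obs:farey}
On a dataset of $n$ examples, let $F(\tau)$ be the least risk over the unions of leaves of a tree, or over a finite chain containing $\emptyset$ and $\X$. If $F(\tau)\le R^*_\tau$ at all fractions in $(0,1)$ with denominator at most $n$, then this holds for all $\tau$.
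\end{obs}

\begin{proof}
Both functions vanish at $0$ and $1$. Each breakpoint of $F$ is the positive proportion of a leaf or of a difference of two sets in the chain. Therefore $F$ is linear between consecutive fractions, while $R^*_\tau$ is concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (b), let $\TT$ consist of the fractions in the statement, and choose an optimal classifier $U_\tau$ for each. For (a), let $\theta=\varepsilon/5$, $T+1=\lceil2/\theta\rceil$ and $\TT=\{j/(T+1):1\le j\le T\}$, and choose $U_\tau$ with $R_\tau(U_\tau)\le R^*_\tau+\theta$. In both cases, define $\phi$ using the finite family consisting of these classifiers, $\emptyset$ and $\X$.

\textbf{Step 1.} Run the first stage.

We start with the single leaf $\X$, for which $\phi(\X,1,\tau)\le c_\tau(U_\tau)$. Apply Lemma~\ref{lem:halve} to every leaf, $K$ times in succession. This gives a tree of depth at most $60K$ whose leaves satisfy
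\begin{equation}\label{eq:stage1}
\sum_E\phi(E,\delta,\tau)\le c_\tau(U_\tau)\qquad(\tau\in\TT),\qquad\text{where }\delta=2^{-K}.
\end{equation}

For (b), take $K=\lceil\log_2(n+1)\rceil$. A set of mass at most $\delta<1/n$ contains no example, so $\phi(E,\delta,\tau)=\min(0,c_\tau(E))$. Observations~\ref{obs:sort} and~\ref{obs:farey} now give $0$-optimality. Only leaves containing examples need to be refined, and there are at most $n$ of them at any time. Each refinement examines pairs among at most $n^2$ thresholds, so the running time is polynomial. This proves (b).

For (a), take the least $K$ with $\sqrt\delta\le\theta^2/\ln(2T)$. Then $K=O(\log(1/\varepsilon))$ and $\sqrt\delta\le\theta$. We define a classifier $V_\tau$ for each $\tau\in\TT$, leaf by leaf.

\textbf{Step 2.} Handle the leaves of mass at least $\sqrt\delta$.

On such a leaf $E$, let $V_\tau$ be the better of the two constant classifiers. Every admissible classifier differs from a constant on mass at most $\delta$, so $c_\tau(E\cap V_\tau)\le\phi(E,\delta,\tau)+\delta$. There are at most $1/\sqrt\delta$ such leaves. Their total excess is at most $\sqrt\delta\le\theta$.

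\textbf{Step 3.} Handle the remaining leaves.

On each remaining leaf $E$, apply Lemma~\ref{lem:bst} to the classifiers attaining $\phi(E,\delta,\tau)$, $\tau\in\TT$. Draw the search trees independently for different leaves, and let them define $V_\tau$ there. For each $\tau$, the expected total excess over $\phi$ is at most $\theta$.

The variable $c_\tau(E\cap V_\tau)$ has range of length at most $\mu(E)$, and $\sum\mu(E)^2\le\sqrt\delta$ over these leaves. By Hoeffding's inequality, their sum exceeds its mean by more than $\theta$ with probability at most
\[
\exp(-2\theta^2/\sqrt\delta)\le(2T)^{-2}.
\]
We can therefore fix the search trees so that this happens for no $\tau\in\TT$.

\textbf{Step 4.} Form the list.

Attach these search trees to their leaves. The resulting tree has depth $O(\log(1/\varepsilon))$, and hence $(1/\varepsilon)^{O(1)}$ leaves. Each $V_\tau$ is a union of its leaves. By (\ref{eq:stage1}),
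\[
R_\tau(V_\tau)\le R_\tau(U_\tau)+3\theta\le R^*_\tau+4\theta\qquad(\tau\in\TT).
\]
Every threshold is within $\theta/2$ of $\TT$. By the Lipschitz property, the list from Observation~\ref{obs:sort} has excess risk at most $5\theta=\varepsilon$ everywhere.
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}

We use the notation of Section~\ref{sec:chain}.

\begin{lem}\label{lem:chain}
Suppose that initially $\Delta_s\le\gamma_0$ for all $s\in J$, where $\gamma_0>0$, and that every estimate has error at most $\eta\ge0$. Then Algorithm ChainFRL uses $N\le53hK$ rounds and ends with
\[
\Delta_s\le2^{-K}\gamma_0+2\eta(N+1)\qquad\text{for all }s\in J.
\]
If $\eta=0$, then $c_u(V_u)$ never increases, for any $a<u<b$.
\end{lem}

\begin{proof}
\textbf{Step 1.} Bound the effect of a move.

The total weight $\Lambda$ satisfies $1+\Lambda\le1+|J|2^h\le4^h$, so $\kappa\log_2(1+\Lambda)\le\gamma/4$. Expression (\ref{eq:choose}) is therefore zero at $t=s$ and positive at $t=b$. In particular, the chosen $t$ exceeds $s$.

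For $s\le u<t$, the demotion removes $D=(V_u\setminus V_t)\setminus U_s$ from $V_u$. This decreases $c_u(V_u)$ by
\[
c_u(D)\ge c_s(D)=G^\downarrow_s(t)-G^\downarrow_s(u)\ge\kappa\log_2\frac{1+\lambda[s,t)}{1+\lambda[s,u)}-2\eta,
\]
where the last inequality uses the maximality of $t$. The decrease is always at least $-2\eta$. By (\ref{eq:credit}), it is at least $\kappa-2\eta$ if $u$ is credited.

A promotion adds $D=(V_t\setminus V_u)\cap U_s$ to $V_u$, where $t<u\le s$. The decrease is $-c_u(D)\ge-c_s(D)=G^\uparrow_s(t)-G^\uparrow_s(u)$, and the same bounds follow. This proves the last assertion of the lemma.

\textbf{Step 2.} Bound the length of a phase.

In a demotion, the credited indices form an interval $[s,u_0)$. It contains $s$, because $\lambda_s\ge1$. Inequality (\ref{eq:credit}) fails at $u_0$, including when $u_0=t$. Hence
\[
\lambda[s,t)<2\lambda[s,u_0)+1\le3\lambda[s,u_0).
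\]
Promotions are symmetric. The intervals of a round cover at least half of the weight, so at least one sixth of the weight is credited. Each round thus multiplies $\Lambda$ by at most
\[
1-(1-2^{-1/4})/6<1-1/38.
\]
Since $4^he^{-53h/38}<1$, no target is active after $53h$ rounds.

\textbf{Step 3.} Bound the regret.

Let $\Delta'_s$ be $\Delta_s$ minus $2\eta$ times the number of rounds performed so far. By Step 1, $\Delta'_s$ never increases, and it falls by at least $\kappa$ with each credit. Suppose that $\Delta'_s\le\gamma+2\eta$ at the start of a phase. If $s$ is deactivated by its counter, then $\Delta'_s$ has fallen by at least $4h\kappa=\gamma/2$. If it is deactivated by its estimated gains, then (\ref{eq:regret}) gives $\Delta'_s\le\Delta_s\le\gamma/2+2\eta$ at that time. In both cases the phase ends with $\Delta'_s\le\gamma/2+2\eta$. Induction over the phases completes the proof.
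\end{proof}

\begin{obs}\label{obs:chain}
Let $\X=V_0\supseteq\dots\supseteq V_{T+1}=\emptyset$, where each set is a finite union of intersections of at most $r$ base classifiers. Any assignment $p_0\le\dots\le p_T$ of probabilities to the levels is a positive falling rule list $d$ of width at most $r$. Some such assignment satisfies $R_\tau(d)=\min_jR_\tau(V_j)$ for all $\tau\in(0,1)$.
\end{obs}

\begin{proof}
List the intersections forming $V_T$ with probability $p_T$, then those forming $V_{T-1}$ with probability $p_{T-1}$, and so on.

For the second claim, let $j(\tau)$ be the largest minimizer of $c_\tau(V_j)$. If $i<j(\tau)$, then $c_\tau(V_i\setminus V_{j(\tau)})\ge0$, and this persists as $\tau$ grows. So $j(\tau)$ is nondecreasing. It is right-continuous, because larger indices are strictly worse at $\tau$. Thus $\{\tau\in(0,1):j(\tau)\le\ell\}$ is an interval $(0,p_\ell)$, possibly empty. With these probabilities, $\{d>\tau\}=V_{j(\tau)}$.
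\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $T+1=\lceil8/\varepsilon\rceil$, $\tau_j=j/(T+1)$, $c_j=c_{\tau_j}$ and $J=\{1,\dots,T\}$. Choose $U_j$ with $R_{\tau_j}(U_j)\le R^*_{\tau_j}+\varepsilon/4$. Start from $V_0=\X$ and $V_1=\dots=V_{T+1}=\emptyset$. Then $\tilde U_j=U_j$, and we can take $\gamma_0=1$. Set
\[
K=\lceil\log_2(4/\varepsilon)\rceil,\qquad\eta=\frac{\varepsilon}{8(53hK+1)}.
\]
By Lemma~\ref{lem:chain}, after $O(\log^2(1/\varepsilon))$ rounds we have $R_{\tau_j}(V_j)\le R^*_{\tau_j}+3\varepsilon/4$. This also holds for $j=0$, where both risks vanish. Give level $\ell$ the probability $(\ell+1)/(T+1)$. Then $\{d>\tau\}=V_j$ for $j=\lfloor\tau(T+1)\rfloor$, and the Lipschitz property shows that $d$ is $\varepsilon$-optimal. Its width and depth are at most the number of rounds.

On a dataset, take $\varepsilon=1/(2n^2)$ and assign the probabilities by Observation~\ref{obs:chain}. At a fraction with denominator $m\le n$, all risks are multiples of $1/(nm)$. The excess there is less than $1/n^2$, so it is at most $0$. Observation~\ref{obs:farey} completes (a).

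For (b), we use the VC uniform convergence theorem: a sample of size $O((v+\log(1/\zeta))/\varepsilon^2)$ estimates the probabilities of all sets in a class of VC dimension $v\ge1$ to within $\varepsilon/8$, with probability at least $1-\zeta/4$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Applied to false positives and to false negatives, it shows that empirical risk minimization supplies all the $U_j$, with probability at least $1-\zeta/2$.

The algorithm asks for estimates at most $54hK$ times. Each request concerns $O(T^2)$ expectations of variables in $[-1,1]$ that are determined by the past. Answer each request with a fresh sample of size $O(\eta^{-2}\log(ThK/\zeta))$. By Hoeffding's inequality and a union bound, all errors are at most $\eta$ with probability at least $1-\zeta/2$. Since $hK=O(\log^2(1/\varepsilon))$, the total sample size is as stated.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}

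Let $f(w)=\min_{U\in\HH_A}L(U,w)$. This function is concave, nondecreasing, bounded and piecewise linear, with $f(0)=0$. If $f(w)=0$ for some $w>0$, one member of $\HH_A$ makes no errors, and the upper bounds are trivial. So assume that $f>0$ on $(0,\infty)$. Then $g(w)=w/f(w)$ is also continuous and nondecreasing. By Observation~\ref{obs:chain}, each upper bound needs only a chain that contains a good set for every $w$.

\begin{proof}[Proof that $\rho(1)\le4$]
Choose $w_0$ so large that an optimal classifier $U_0$ at $w_0$ has $\FN(U_0)=0$. For $i\ge1$, choose $w_i$ with $f(w_i)=2^{-i}f(w_0)$, and an optimal $U_i$ at $w_i$. The weights $w_i$ decrease to $0$. The sets $Y_i=\bigcup_{k\ge i}U_k$ form a chain in the finite family $\HH_A$. For $w_{i+1}<w\le w_i$,
\[
L(Y_i,w)\le L(U_i,w_i)+\sum_{k>i}\FP(U_k)\le2f(w_i)\le4f(w).
\]
For $w>w_0$, we have $L(Y_0,w)=L(Y_0,w_0)\le2f(w)$.
\end{proof}

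\begin{proof}[Proof that $\rho(1)\ge4$]
\textbf{Step 1.} Construct the data.

Fix $m$, and let $Z=10(m+1)$. There are antecedents $a_1,\dots,a_m$. For each $b\le m$, include $b$ negative examples satisfying only $a_b$, and a group $P_b$ of $Z^{m-b}$ positive examples satisfying exactly $a_b,\dots,a_m$. Add $Z$ negative examples satisfying no antecedent. We measure risk in counts.

At the weight $w_b=5(m+1)/|P_b|$, the antecedent $a_b$ has risk at most $b+5(m+1)/(Z-1)\le b+1$. Missing $P_b$ costs $5(m+1)$, and predicting $1$ everywhere costs at least $Z$. Suppose that a positive list of width $1$ has ratio $\rho<4$. At $w_b$, it must then predict $1$ on a prefix containing some $a_k$ with $k\ge b$.

Read the list from the top, and let $b_1<\dots<b_\ell=m$ be the successive record values of the antecedent index. Put $b_0=0$ and $S_j=b_1+\dots+b_j$. Taking $b=b_{j-1}+1$ gives
\begin{equation}\label{eq:bid}
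S_j\le\rho(b_{j-1}+2)\qquad(1\le j\le\ell).
\end{equation}

\textbf{Step 2.} Apply the online bidding argument.

By (\ref{eq:bid}), $b_j\le4(b_{j-1}+2)$, so $\ell\to\infty$ as $m\to\infty$. Fix $\rho'\in(\rho,4)$. Since $b_{j-1}\ge j-1$, we have $S_j\le\rho'b_{j-1}$ for all $j\ge j_0$, where $j_0\ge3$ does not depend on $m$. For these $j$, the ratios $z_j=S_j/S_{j-1}$ satisfy
\[
z_j\le\rho'(1-1/z_{j-1})\le(\rho'/4)z_{j-1}.
\]
The first inequality gives $z_{j_0}<4$. The ratios then decrease geometrically, although they all exceed $1$. This is impossible for large $m$.
\end{proof}

\begin{proof}[Proof of the bounds for general $r$]
The lower bound follows from Theorem~\ref{thm:lower}, since $R^*_\tau\le1$. For the upper bound, we show that width $O(\log^2(1/\varepsilon))$ gives ratio $1+\varepsilon$, for $\varepsilon\in(0,1/2]$. Together with $\rho(r)\le4$, this implies the claim. Put $\theta=\varepsilon/19$.

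\textbf{Step 1.} Reduce to a finite grid of weights.

The Boolean algebra generated by $A$ is finite. We can therefore choose $w_{\min}<w_{\max}$ so that, in this algebra, any set with ratio at most $2$ at $w_{\min}$ has $\FP=0$, and any such set at $w_{\max}$ has $\FN=0$. Since $g$ and $f$ are nondecreasing, the ratios of these sets are no larger below $w_{\min}$ and above $w_{\max}$, respectively. It suffices to treat $[w_{\min},w_{\max}]$.

Define $w_{\min}=z_0<\dots<z_M=w_{\max}$ as follows. Let $z_{i+1}$ be the first weight at which \emph{both} $f$ and $g$ have grown by a factor of at least $1/\theta$ since $z_i$, or $w_{\max}$ if that comes first. There are finitely many \emph{blocks} $[z_i,z_{i+1}]$, because $f(w)g(w)=w$. By continuity, on each block at least one of $f,g$ grows by a factor of at most $1/\theta$. Choose one such function and call it \emph{slow} on that block.

In each block, choose $O(\theta^{-1}\log(1/\theta))$ grid points, including its ends, so that the slow function grows by a factor of at most $1+\theta$ between neighbors. For $w'\le w\le w''$, we have
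\[
L(V,w)\le L(V,w'')\qquad\text{and}\qquad L(V,w)\le(w/w')L(V,w').
\]
Use the first inequality if $f$ is slow and the second if $g$ is slow. A ratio $\rho$ at all grid points then gives a ratio $(1+\theta)\rho$ at all weights.

\textbf{Step 2.} Confine each block to a window.

Number the grid points $w_1>\dots>w_T$. The proof of $\rho(1)\le4$ gives a chain $V_1\supseteq\dots\supseteq V_T$ in $\HH_A$ with
\begin{equation}\label{eq:four}
L(V_j,w_j)\le4f(w_j).
\end{equation}
Add $V_0=\X$ and $V_{T+1}=\emptyset$. For block $i$, let $a$ be the index of $z_{i+2}$ if $i+2<M$, and let $a=0$ otherwise. Let $b$ be the index of $z_{i-1}$ if $i\ge1$, and let $b=T+1$ otherwise. The \emph{window} of the block is $[a,b]$.

Let $w_j$ lie in block $i$, and let $U_j$ be optimal at $w_j$. Both $f$ and $g$ grow by a factor of at least $1/\theta$ on every block except the last. As long as (\ref{eq:four}) holds, we therefore have
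\[
\FP(V_b)\le4f(z_{i-1})\le4\theta f(w_j),\qquad
w_j\FN(V_a)\le\frac{4w_j}{g(z_{i+2})}\le4\theta f(w_j).
\]
If $b=T+1$ or $a=0$, the corresponding left-hand side is simply zero. It follows that $\tilde U_j=V_b\cup(U_j\cap V_a)$ satisfies $L(\tilde U_j,w_j)\le(1+8\theta)f(w_j)$.

\textbf{Step 3.} Run Algorithm ChainFRL on the windows.

Use exact gains, take the grid points of the block as targets, and set $K=\lceil\log_2(4/\theta^2)\rceil$. If $f$ is slow, take $c_j=\mu^--w_j\mu^+$ and $\gamma_0=4f(z_{i+1})$. If $g$ is slow, take $c_j=\mu^-/w_j-\mu^+$ and $\gamma_0=4/g(z_i)$. In both cases $c_j$ increases with $j$, and (\ref{eq:four}) bounds the initial regrets by $\gamma_0$. Lemma~\ref{lem:chain} gives
\[
L(V_j,w_j)\le L(\tilde U_j,w_j)+\theta f(w_j)\le(1+9\theta)f(w_j)
\]
for the targets, after $O(\log^2(1/\varepsilon))$ rounds. The risk at no grid point increases, so (\ref{eq:four}) and all earlier improvements persist.

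Windows whose block numbers are congruent modulo $3$ share at most an end, and ends do not change. We can process each residue class in parallel. The final width is $O(\log^2(1/\varepsilon))$, and the final ratio is at most $(1+\theta)(1+9\theta)\le1+\varepsilon$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:ma}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1.} Construct the data.

Let $m=r+1$, $M=m+1$ and $\X=\{x_0,\dots,x_m\}$. The antecedents are $a_i=\X\setminus\{x_i\}$ for $1\le i\le m$, so $\HH_A=\{\emptyset,\X,a_1,\dots,a_m\}$. The input $x_0$ occurs $M4^m$ times, always with a positive label. For $j\ge1$, the input $x_j$ occurs $M4^j$ times, with positive proportion $(j-1)/M$. Thus
\[
n\le\tfrac73(r+2)4^{r+1}\le14\cdot8^r.
\]

\textbf{Step 2.} Find $i\ge1$ with $d(x_i)\ge d(x_0)$.

If $d$ is a falling rule list, the rule capturing $x_0$ does not mention some $a_i$. Then $x_i$ satisfies this rule too, so it is captured there or earlier. If $d$ has depth at most $r$, the path of $x_0$ does not test some $a_i$, and $x_i$ follows the same path.

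\textbf{Step 3.} Compare the risks at $\tau=i/M$.

The set $B=\{x_0\}\cup\{x_j:j>i\}$ has the least risk among all subsets of $\X$. Relative to $B$, including $x_j$ with $1\le j\le i$ increases $nR_\tau$ by $4^j(i-j+1)$. Omitting $x_0$ increases it by $4^m(M-i)\ge4^i$. By Step 2, the set $\{d>\tau\}$ includes $x_i$ or omits $x_0$, so $n(R_\tau(d)-R_\tau(B))\ge4^i$. On the other hand,
\[
n\bigl(R_\tau(a_i)-R_\tau(B)\bigr)=\sum_{j=1}^{i-1}4^j(i-j+1)\le4^i\sum_{k\ge1}\frac{k+1}{4^k}=\frac79\,4^i.
\]
Therefore $R_\tau(d)-R^*_\tau\ge2\cdot4^i/(9n)\ge8/(9n)\ge8^{-r}/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ma}]
Let $m=\lfloor1/(8\varepsilon)\rfloor$. Give mass $1/2$ to a positive input $x_0$, and mass $1/(2m)$ to each of the negative inputs $x_1,\dots,x_m$. Let $\HH$ consist of $\emptyset$, $\X$ and the sets $\{x_i\}$ for $i\ge1$.

A predictor of depth less than $m$ gives the same value $p$ to $x_0$ and to some $x_i$. Multiaccuracy on $\{x_i\}$ gives $p\le2m\varepsilon$. Subtracting the conditions for all $m$ singletons from the condition for $\X$ gives $(1-p)/2\le(m+1)\var\varepsilon$. Hence $1\le(4m+2)\varepsilon\le6m\varepsilon\le3/4$, a contradiction.
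\end{proof}

\end{document}
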